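# Robust Unions of Matchings and Common Independent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of edges in a weighted graph is called $\alpha$-robust if, for every $p$, it contains a matching of at most $p$ edges whose weight is at least $\alpha$ times the best possible. For a single matching, the best guarantee is $1/\sqrt2$ (Hassin and Rubinstein), and the same holds for matroid intersection (Fujita, Kobayashi and Makino).

We ask how robust a union of $r$ matchings can be made, and show that the best guarantee is $1-\Theta((\log r/r)^2)$ as $r\to\infty$. The positive result holds for general graphs and for the intersection of two matroids, with a polynomial-time algorithm. The negative result holds for bipartite graphs, even if all subgraphs of maximum degree $r$ are allowed. We also show that the best guarantee drops to $1-\Theta(\log r/r)$ when the solution for each $p$ must lie inside one of the $r$ sets. Finally, the quadratic advantage of unions fails for three matroids, where the worst-case loss is between $\Omega(1/r)$ and $O(\log r/r)$.

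## 1 Introduction

Suppose that we must reserve some edges of a weighted graph, and that a bound $p$ is announced afterwards. We then choose a matching of at most $p$ reserved edges. The reserved set is *$\alpha$-robust* if, whatever $p$ is, we can collect an $\alpha$ fraction of the weight available in the whole graph. Hassin and Rubinstein [7] proved that one can always reserve a $1/\sqrt2$-robust matching, and that this constant cannot be improved. Fujita, Kobayashi and Makino [4] extended their theorem to common independent sets of two matroids, and showed that deciding the existence of an $\alpha$-robust matching is NP-complete for each fixed $\alpha$ with $1/\sqrt2<\alpha<1$. Kakimura and Makino [9] treated general independence systems. Matuschke, Skutella and Soto [10] obtained $1/\ln 4$ with a random matching, and observed that randomization cannot guarantee more than $(2+\sqrt2)/4$.

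In this paper, we ask what is gained by reserving $r$ solutions instead of one. Let $\alpha_r$ be the robustness that can always be achieved by a union of $r$ matchings, or of $r$ common independent sets of two matroids. Thus $\alpha_1=1/\sqrt2$. We prove that

$$1-\alpha_r=\Theta\left(\frac{\log^2 r}{r^2}\right).$$

In particular, every weighted graph has a $(1-\epsilon)$-robust subgraph of maximum degree $O(\epsilon^{-1/2}\log\epsilon^{-1})$, regardless of its size and weights, and this order is optimal for bipartite graphs. The construction works for all *concave* independence systems in the sense of [10]. It takes polynomial time for matchings and for the intersection of two matroids. Its main ingredient is an augmentation algorithm that freezes each element once the marginal gain has become small compared with the weight of that element.

We next consider a *list* of $r$ solutions, from which we must select one after $p$ is announced and keep its $p$ heaviest elements. For the corresponding guarantee $\beta_r$, we prove that $1-\beta_r=\Theta(\log r/r)$ in the same two settings. Hence the freedom to combine the reserved solutions squares the loss. This freedom is much less valuable for three matroids, where even unions may lose $1/(5r+3)$.

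To our knowledge, $\alpha_r$ and $\beta_r$ have not been studied for $r\ge2$. The notion of a robust subgraph is due to Hassin and Segev [8], who bounded the number of edges needed for heavy trees and paths in complete graphs. Lists are called portfolios by Gupta, Moondra and Singh [6], who study them for norm minimization. The general method recalled there, which takes optimal solutions for a geometric sequence of values of $p$, gives a list of size $O(\epsilon^{-1}\log|E|)$. Our bounds do not depend on the ground set $E$.

Two of the ideas we use have earlier sources. Merging solutions whose scales are far apart is used by Gupta and Peng [5] to reduce the range of weights in matching problems; see [1, 2] for refinements and [3] for matroid intersection. Those reductions concern the maximum total weight, with no unknown cardinality bound. Approximating a concave function by chords with quadratically small error is classical (see, e.g., [12]).

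Section 2 fixes notation and collects three lemmata. Section 3 constructs robust unions, and Section 4 gives the negative results for them. Section 5 deals with lists.

## 2 Preliminaries

An *independence system* $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I\subseteq2^E$ that is closed under taking subsets. Let $w:E\to\mathbb R_+$ be a weight function. For $H\subseteq E$ and an integer $p\ge0$, put

$$\mathrm{opt}_p(H)=\max\{w(I)\mid I\in\mathcal I,\ I\subseteq H,\ |I|\le p\},\qquad \mathrm{opt}_p=\mathrm{opt}_p(E).$$

We write $I^{(p)}$ for a set attaining $\mathrm{opt}_p$. A set $H$ is *$\alpha$-robust* if $\mathrm{opt}_p(H)\ge\alpha\cdot\mathrm{opt}_p$ for all $p$. For independent $H$, this is the definition in [4]. An *$r$-union* is a union of $r$ independent sets, some of which may be empty. A list $(J_1,\dots,J_r)$ of independent sets is *$\alpha$-robust* if $\max_i\mathrm{opt}_p(J_i)\ge\alpha\cdot\mathrm{opt}_p$ for all $p$.

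For a class of independence systems, $\alpha_r$ (resp. $\beta_r$) is the supremum of all $\alpha$ such that every weighted member of the class has an $\alpha$-robust $r$-union (resp. list of length $r$). Clearly $\beta_r\le\alpha_r$.

A system is *concave* if $p\mapsto\mathrm{opt}_p$ is concave for every nonnegative $w$. Matchings, $b$-matchings and intersections of two matroids are concave [10, Section 2.3]. Setting the weights outside $H$ to zero shows that $p\mapsto\mathrm{opt}_p(H)$ is then concave for every $H$.

A system is *$\mu$-extendible* [11] if, for all $X,Y\in\mathcal I$ and $y\in Y\setminus X$, there is $Z\subseteq X\setminus Y$ such that $|Z|\le\mu$ and $(X\cup\{y\})\setminus Z\in\mathcal I$. The intersection of $\mu$ matroids is $\mu$-extendible.

Two independent sets are *adjacent* if their characteristic vectors are adjacent vertices of the polytope $\mathrm{conv}\{\chi_I\mid I\in\mathcal I\}$. Recall that if a vertex does not maximize an affine function over a face containing it, then some adjacent vertex in that face has a larger value. The next two lemmata are essentially known (see [10, Lemmata 6 and 8]), and we include their short proofs.

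**Lemma 2.1.** *In a concave system, the sizes of two adjacent sets differ by at most one.*

*Proof.* Let $I$ and $J$ be adjacent. Choose $c\in\mathbb R^E$ whose maximum $c^*$ over $\mathcal I$ is attained exactly at $I$ and $J$. Choose $\lambda>0$ so that $w(e)=c(e)+\lambda$ is nonnegative for all $e$. For $S\in\mathcal I$ with $|S|\le p$, we have $w(S)-\lambda p=c(S)-\lambda(p-|S|)\le c^*$. Hence the concave function $p\mapsto\mathrm{opt}_p-\lambda p$ attains its maximum exactly at $|I|$ and $|J|$. No integer can therefore lie strictly between them. □

**Lemma 2.2.** *Every concave system is $2$-extendible.*

*Proof.* The independent sets $S$ with $X\cap Y\subseteq S\subseteq X\cup\{y\}$ span a face, which contains $X$ and $(X\cap Y)\cup\{y\}$. So $X$ is adjacent to such a set $S$ with $y\in S$. Since $|S|\ge|X|-1$, we can take $Z=X\setminus S$. □

**Lemma 2.3.** *Let $N_1,\dots,N_T$ be independent sets of a $\mu$-extendible system, and let $r\ge1$. There are sets $Z_t\subseteq N_t$ with*

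$$|Z_t|\le\mu\sum_{j\ge1,\ jr<t}|N_{t-jr}|$$

*such that $C_i=\bigcup_{t\equiv i\ (\mathrm{mod}\ r)}(N_t\setminus Z_t)$ is independent for $i=1,\dots,r$.*

*Proof.* Process $t=1,\dots,T$ in order. Let $C$ be the union of the sets $N_{t-jr}\setminus Z_{t-jr}$ over $j\ge1$ with $jr<t$. It is independent by induction. Insert the elements of $C\setminus N_t$ into $N_t$ one at a time, each time removing at most $\mu$ elements outside $C$ to keep the set independent. Let $Z_t$ consist of the removed elements. □

In statements about running time, weights are rational and matroids are given by independence oracles.

## 3 Robust Unions in Concave Systems

This section is devoted to the following theorem.

**Theorem 3.1.** *Let $n\ge2$ be an integer and $r=n(6\lceil\log_2n\rceil+8)$. Every weighted concave system has a $(1-4/n^2)$-robust $r$-union. For matchings and for the intersection of two matroids, its $r$ independent sets can be found in time polynomial in $n$ and the input size.*

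**Corollary 3.2.** *For $0<\epsilon\le1/2$, every weighted graph has a $(1-\epsilon)$-robust subgraph of maximum degree $O(\epsilon^{-1/2}\log\epsilon^{-1})$.*

The proof has three parts. We first build a nearly optimal solution of each size so that heavy elements eventually stop changing. We then select some of these solutions, from which all other sizes can be recovered by concavity. Finally, we pack the selected solutions into $r$ independent sets.

### 3.1 Augmentation with frozen elements

Fix $0<\eta<1$. In the following algorithm, $X_p$ is the set of frozen elements. A frozen element that is in the current solution stays in, and one that is outside stays out.

**Freezing algorithm**

**Step 1.** Set $K_0=X_0=\emptyset$ and $p=0$.

**Step 2.** Among the independent sets $J$ with $|J|=p+1$ and $J\cap X_p=K_p\cap X_p$, find one of maximum weight. If there is none, or if its weight is at most $w(K_p)$, set $m=p$ and stop.

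**Step 3.** Set $K_{p+1}=J$, $\lambda_{p+1}=w(J)-w(K_p)$ and $X_{p+1}=X_p\cup\{e\in E\mid\eta w(e)\ge\lambda_{p+1}\}$. Increase $p$ by one and return to Step 2.

**Lemma 3.3.** *For a concave system, the output has the following properties.*

(a) $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_m>0$.

(b) *If $1\le p<q\le m$ and $e\in K_q\setminus K_p$, then $w(e)<\lambda_p/\eta$.*

(c) *$w(K_{\min\{k,m\}})\ge(1-2\eta)\,\mathrm{opt}_k$ for every $k$.*

*Proof.* Property (b) holds because $K_q$ agrees with $K_p$ on $X_p$, so that $e\notin X_p$.

For (a) and (c), we show that $K_p$ is exactly optimal for a slightly perturbed objective. Put $\lambda_0=\max_ew(e)$. For $e\in X_s\setminus X_{s-1}$, put $\pi(e)=\lambda_s$, and note that $\pi(e)\le\eta w(e)$. Define

$$f_p(J,\lambda)=w(J)-\lambda|J|-\sum_{e\in X_p\cap(J\triangle K_p)}(\pi(e)-\lambda).$$

This is affine in $\chi_J$ for fixed $\lambda$, and affine in $\lambda$ for fixed $J$. We prove by induction on $p\le m$ that

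$$K_p\text{ maximizes }f_p(\cdot,\lambda_p)\text{ over }\mathcal I.\tag{1}$$

The case $p=0$ follows from the choice of $\lambda_0$. Assume (1), and let $\lambda^*$ be the smallest $\lambda\in[0,\lambda_p]$ for which $K_p$ maximizes $f_p(\cdot,\lambda)$.

If $\lambda^*=0$, then no independent set agreeing with $K_p$ on $X_p$ is heavier than $K_p$. Hence $p=m$.

Suppose that $\lambda^*>0$. For each $\lambda\in[0,\lambda^*)$, some set adjacent to $K_p$ has a larger value of $f_p(\cdot,\lambda)$. There are finitely many such sets, so one of them, say $J$, works for a sequence of values tending to $\lambda^*$. By continuity, $f_p(J,\lambda^*)=f_p(K_p,\lambda^*)$. With $d=|X_p\cap(J\triangle K_p)|$, we obtain

$$f_p(J,\lambda)-f_p(K_p,\lambda)=(\lambda^*-\lambda)(|J|-d-p).$$

Thus $|J|-d>p$. Lemma 2.1 gives $|J|\le p+1$, and therefore $|J|=p+1$ and $d=0$. That is, $J$ is a candidate in Step 2.

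Every candidate $J'$ satisfies $w(J')-\lambda^*(p+1)=f_p(J',\lambda^*)\le w(K_p)-\lambda^*p$, with equality for $J$. Hence $p<m$, $\lambda_{p+1}=\lambda^*\le\lambda_p$, and $K_{p+1}$ maximizes $f_p(\cdot,\lambda_{p+1})$. The set $K_{p+1}$ agrees with $K_p$ on $X_p$, and the newly frozen elements have $\pi(e)=\lambda_{p+1}$. So $f_{p+1}(\cdot,\lambda_{p+1})=f_p(\cdot,\lambda_{p+1})$, which gives (1) for $p+1$.

This proves (1) and (a). It also shows that $\lambda^*=0$ when $p=m$, that is, $K_m$ maximizes $f_m(\cdot,0)$.

For (c), take $(p,\lambda)=(k,\lambda_k)$ if $k\le m$, and $(p,\lambda)=(m,0)$ otherwise. In both cases $\lambda k=\lambda p$, and

$$w(K_p)-\lambda p\ \ge\ f_p(I^{(k)},\lambda)\ \ge\ \mathrm{opt}_k-\lambda k-\eta\bigl(\mathrm{opt}_k+w(K_p)\bigr).$$

Hence $w(K_p)\ge\frac{1-\eta}{1+\eta}\mathrm{opt}_k\ge(1-2\eta)\mathrm{opt}_k$. □

### 3.2 Selecting the cardinalities

Put $\delta=1/n$, and run the algorithm with $\eta=\delta^2$. We may assume $m\ge1$, since otherwise every $\mathrm{opt}_k$ is zero by Lemma 3.3 (c). Write $a_p=w(K_p)=\lambda_1+\dots+\lambda_p$. For $1\le p\le m$, define

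$$u_p=\frac{a_p}{\lambda_p},\qquad\Psi_p=2a_p-p\lambda_p.$$

The sequence $u_p$ is increasing, and $0\le\Psi_p\le2a_p$. Call $\lfloor\log_{1+\delta}u_p\rfloor$ the *level* of $p$. Let $p_1<\dots<p_T=m$ be the largest indices of the levels that occur, and let $p_0=0$. Then

$$u_{p_t}/u_{p_s}\ge(1+\delta)^{t-s-1}\qquad(1\le s\le t\le T).\tag{2}$$

The next lemma shows that little is lost between consecutive selected indices.

**Lemma 3.4.** *If $p=p_{t-1}$, $q=p_t$ and $p\le k\le q$, then*

$$\frac{(q-k)a_p+(k-p)a_q}{q-p}\ge(1-\delta^2)a_k.$$

*Proof.* We may assume $p<k<q$. The indices $p+1,\dots,q$ have the same level, and both $a_i$ and $1/\lambda_i$ are nondecreasing in $i$. Hence $\lambda_{p+1}\le(1+\delta)\lambda_q$ and $a_q\le(1+\delta)a_k$. Subtracting the left-hand side from $a_k$, we get

$$\frac{(q-k)(a_k-a_p)-(k-p)(a_q-a_k)}{q-p}\le(q-k)(\lambda_{p+1}-\lambda_q)\le\delta(q-k)\lambda_q\le\delta(a_q-a_k)\le\delta^2a_k.\qquad\square$$

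The following inequality will control the conflicts between distant levels.

**Lemma 3.5.** *For $1\le p\le q\le m$, we have $(u_q/u_p-1)\,p\lambda_q\le\Psi_q-\Psi_p$. In particular, $\Psi_p$ is nondecreasing.*

*Proof.* Since $p\lambda_p\le a_p$,

$$\frac{u_q}{u_p}\,p\lambda_q=p\lambda_p\frac{a_q}{a_p}\le p\lambda_p+(a_q-a_p).$$

So the left-hand side of the claim is at most $(a_q-a_p)+p(\lambda_p-\lambda_q)$. The difference $\Psi_q-\Psi_p$ exceeds this quantity by $a_q-a_p-(q-p)\lambda_q$, which is nonnegative. □

### 3.3 Packing into $r$ independent sets

Let $N_t=K_{p_t}\setminus K_{p_{t-1}}$ for $t=1,\dots,T$. Apply Lemma 2.3 with $\mu=2$ to these sets, and let $H=C_1\cup\dots\cup C_r$.

**Lemma 3.6.** *For every $t$, we have $\sum_{s\le t}w(Z_s)\le\delta^2a_{p_t}$.*

*Proof.* Put $\ell=\lceil\log_2n\rceil$ and $Q=(1+\delta)^r$. Since $(1+\delta)^n\ge2$ and $2^{\ell+3}\ge6\ell+8$, we have

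$$Q\ge2^{6\ell+8}\ge32n^5(6\ell+8)=32r/\delta^4.\tag{3}$$

For $s\le r$, the set $Z_s$ is empty. For $s>r$, Lemma 3.3 (b) bounds the weight of each element of $Z_s$ by $\lambda_{p_{s-1}}/\delta^2$. Hence

$$w(Z_s)\le\frac2{\delta^2}\sum_{j\ge1,\ jr<s}p_{s-jr}\,\lambda_{p_{s-1}}.$$

By (2), we have $u_{p_{s-1}}/u_{p_{s-jr}}-1\ge\frac49Q^j-1\ge Q^j/4$. Lemma 3.5 now gives

$$p_{s-jr}\,\lambda_{p_{s-1}}\le4Q^{-j}\bigl(\Psi_{p_{s-1}}-\Psi_{p_{s-jr}}\bigr).$$

Fix $j$ and sum over all $s$ with $jr<s\le t$. Each increment $\Psi_{p_{i+1}}-\Psi_{p_i}$ is counted at most $jr$ times, so the sum is at most $4Q^{-j}\cdot jr\cdot2a_{p_t}$. Finally, $\sum_{j\ge1}jQ^{-j}=Q/(Q-1)^2\le2/Q$. Therefore, by (3),

$$\sum_{s\le t}w(Z_s)\le\frac{32r}{\delta^2Q}\,a_{p_t}\le\delta^2a_{p_t}.\qquad\square$$

*Proof of Theorem 3.1.* Since $K_{p_t}\subseteq N_1\cup\dots\cup N_t$, the set $K_{p_t}\setminus(Z_1\cup\dots\cup Z_t)$ lies in $H$. Lemma 3.6 gives $\mathrm{opt}_{p_t}(H)\ge(1-\delta^2)a_{p_t}$, and this is trivial for $t=0$. By the concavity of $k\mapsto\mathrm{opt}_k(H)$ and Lemma 3.4, we have $\mathrm{opt}_k(H)\ge(1-\delta^2)^2a_k$ for $k\le m$. For $k>m$, we have $\mathrm{opt}_k(H)\ge\mathrm{opt}_m(H)$. Thus Lemma 3.3 (c) yields, for all $k$,

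$$\mathrm{opt}_k(H)\ge(1-\delta^2)^2(1-2\delta^2)\,\mathrm{opt}_k\ge(1-4\delta^2)\,\mathrm{opt}_k.$$

To perform Step 2, contract $K_p\cap X_p$ and delete $X_p\setminus K_p$. What remains is to find a maximum weight matching, or common independent set, of a prescribed size, which takes polynomial time (see [13]). The levels and the exchanges in Lemma 2.3 are also computable in polynomial time. □

## 4 Negative Results for Unions

We now show that both the exponent and the logarithmic factor in Theorem 3.1 are necessary.

**Theorem 4.1.** *For every integer $n\ge2$, there is a weighted bipartite graph in which every $\alpha$-robust subgraph with $\alpha>1-\frac1{16(n+1)^2}$ has maximum degree greater than $\frac n4\ln n$.*

A union of $r$ matchings has maximum degree at most $r$. Taking $n=\Theta(r/\log r)$ in Theorems 3.1 and 4.1 gives our main result.

**Corollary 4.2.** *For each of the classes of bipartite matchings, matchings, intersections of two matroids, and concave systems, $1-\alpha_r=\Theta((\log r/r)^2)$ as $r\to\infty$.*

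Theorem 4.1 is proved in Section 4.1. Section 4.2 gives an explicit bound that is better for small $r$, and Section 4.3 treats three matroids.

### 4.1 Proof of Theorem 4.1

The graph has $n$ central vertices. As $p$ increases, they are optimally matched to a window that slides along a row of vertices. The weights are chosen so that each position of the window requires its own edges.

Put $g=1+1/n$ and $T=\lfloor\ln n/(2\ln g)\rfloor$. Then $g^{2T}\le n$ and $T+1>\frac n2\ln n$. For $0\le t\le T$, define

$$\lambda_t=g^{-t},\qquad d_t=\lceil g^{2t}\rceil,\qquad o_t=\sum_{s<t}d_s,\qquad\sigma_t=\frac{g^t}{4(n+1)^2}.$$

Note that $g^{2t}\le d_t\le\min\{n,2g^{2t}\}$ and $\sigma_t\le1$. For $0\le t<T$, let $\varphi_t$ be the nondecreasing function

$$\varphi_t(x)=(\lambda_t-\lambda_{t+1})\cdot\min\left\{1,\ \max\left\{0,\ \frac{x-o_t}{n+d_t}\right\}\right\}.$$

For $0\le t\le T$, $1\le i\le n$ and $1\le x\le o_T+n$, put

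$$y_t(i)=1+\sum_{s<t}\frac{\varphi_s(i+o_s)+\varphi_s(i+o_{s+1})}2,\qquad z_t(x)=1-\sum_{s<t}\varphi_s(x).$$

The following facts are immediate from the definition of $\varphi_s$:

$$z_t(x)\ge\lambda_t,\quad\text{with equality if }x>o_t+n;\tag{4}$$

$$z_t(x)\ge z_T(x),\quad\text{with equality if }x\le o_t.\tag{5}$$

The vertex set $V$ consists of $c_i$ $(1\le i\le n)$, $v_x$ $(1\le x\le o_T+n)$ and $v'_x$ $(1\le x\le o_T)$. The edges and their weights are

$$e_{i,t}=(c_i,v_{i+o_t}),\qquad w(e_{i,t})=y_t(i)+z_t(i+o_t)\qquad(1\le i\le n,\ 0\le t\le T),$$

$$f_x=(v'_x,v_x),\qquad w(f_x)=z_T(x)\qquad(1\le x\le o_T).$$

This graph is simple and bipartite. The set $M_t=\{e_{i,t}\mid1\le i\le n\}\cup\{f_x\mid x\le o_t\}$ is a matching of size $p_t=n+o_t$.

**Lemma 4.3.** *If $s\ne t$, then $w(e_{i,s})\le y_t(i)+z_t(i+o_s)-\sigma_t$.*

*Proof.* For $0\le k<T$, let $Y_k=y_{k+1}(i)-y_k(i)$. Then $\varphi_k(i+o_k)=Y_k-\gamma_k$ and $\varphi_k(i+o_{k+1})=Y_k+\gamma_k$, where

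$$\gamma_k=\frac{(\lambda_k-\lambda_{k+1})d_k}{2(n+d_k)}\ge\frac{g^{-k}}{n+1}\cdot\frac{g^{2k}}{4n}=\sigma_{k+1}\ge\sigma_k.$$

Put $x=i+o_s$ and $D=y_t(i)+z_t(x)-w(e_{i,s})$. If $s>t$, the monotonicity of $\varphi_k$ gives

$$D=\sum_{t\le k<s}(\varphi_k(x)-Y_k)\ge\sum_{t\le k<s}\gamma_k\ge\sigma_t.$$

If $s<t$, it gives

$$D=\sum_{s\le k<t}(Y_k-\varphi_k(x))\ge\sum_{s\le k<t}\gamma_k\ge\gamma_{t-1}\ge\sigma_t.\qquad\square$$

**Lemma 4.4.** *Every matching $M$ satisfies*

$$w(M)\le w(M_t)+\lambda_t(|M|-p_t)-\sigma_t\,|\{i\mid e_{i,t}\notin M\}|.$$

*Moreover, $\mathrm{opt}_{p_t}=w(M_t)\le2ng^t$.*

*Proof.* Define $\pi(c_i)=y_t(i)$, $\pi(v_x)=z_t(x)-\lambda_t$ and $\pi(v'_x)=0$. By (4), $\pi$ is nonnegative and vanishes on the vertices not covered by $M_t$. By (5) and Lemma 4.3, every edge $(u,v)$ has weight at most $\lambda_t+\pi(u)+\pi(v)$, with equality on $M_t$. In particular, $w(M_t)=\lambda_tp_t+\pi(V)$.

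Sum these edge inequalities over $M$. If $e_{i,t}\notin M$, then either $c_i$ is uncovered and $\pi(c_i)\ge1\ge\sigma_t$, or $c_i$ is covered by an edge whose inequality has slack at least $\sigma_t$. This proves the first assertion, and hence $\mathrm{opt}_{p_t}=w(M_t)$.

Taking $M=M_{t+1}$ gives $w(M_{t+1})\le w(M_t)+\lambda_td_t\le w(M_t)+2g^t$. Since $w(M_0)=2n$, we obtain $w(M_t)\le2n+2\sum_{s<t}g^s=2ng^t$. □

Suppose that a subgraph $H$ contains at most $n/2$ of the edges $e_{1,t},\dots,e_{n,t}$ for some $t$. By Lemma 4.4,

$$\frac{\mathrm{opt}_{p_t}(H)}{\mathrm{opt}_{p_t}}\le1-\frac{n\sigma_t/2}{2ng^t}=1-\frac1{16(n+1)^2}.$$

An $\alpha$-robust subgraph as in the theorem therefore has more than $n(T+1)/2$ edges incident to $c_1,\dots,c_n$. One of these vertices has degree greater than $(T+1)/2>\frac n4\ln n$. This proves Theorem 4.1. □

### 4.2 An explicit bound for small $r$

The three-edge path that gives $\alpha_1\le1/\sqrt2$ in [7] generalizes as follows.

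**Proposition 4.5.** *For every $r\ge1$, there is a weighted tree in which no subgraph of maximum degree at most $r$ is $\alpha$-robust for any $\alpha>\cos\frac{\pi}{2r+2}$.*

*Proof.* Put $\theta=\pi/(2r+2)$ and $a_k=\sin k\theta$. For $k=1,\dots,r+1$, attach to a vertex $v$ a path $v,u_k,u'_k$ whose two edges have weights

$$b_k=\frac{a_1+a_k-a_{k-1}}2,\qquad c_k=\frac{a_{k+1}-a_{k-1}}2,$$

in this order. Both sequences are nonnegative and decreasing. The edge $(v,u_k)$ and the edges $(u_i,u'_i)$ with $i<k$ form a matching of weight $a_k$. Hence $\mathrm{opt}_k\ge a_k$.

A subgraph $H$ of maximum degree at most $r$ misses some edge $(v,u_k)$. Assign $y=(a_1-a_k+a_{k-1})/2\ge0$ to $v$, assign $c_i-c_k$ to $u_i$ for $i<k$, and assign zero to the other vertices. We have $b_i-c_i=(a_1-a_{i+1}+a_i)/2\le y$ for $i<k$, and $b_i\le b_{k+1}=c_k+y$ for $i>k$. So each edge of $H$ has weight at most $c_k$ plus the values at its ends. Consequently,

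$$\mathrm{opt}_k(H)\le kc_k+y+\sum_{i<k}(c_i-c_k)=\frac{a_{k-1}+a_{k+1}}2=a_k\cos\theta.\qquad\square$$

This bound is tight for $r=1$. By Corollary 4.2, it is not tight for general graphs when $r$ is large.

### 4.3 Three matroids

Concavity cannot be dropped from Theorem 3.1.

**Theorem 4.6.** *For every $r\ge1$, there is a weighted intersection of three partition matroids in which no $r$-union is $\alpha$-robust for any $\alpha>1-\frac1{5r+3}$.*

*Proof.* Take $3r+2$ points, in the three classes $\{q_0,\dots,q_r\}$, $\{a_0,\dots,a_r\}$ and $\{b_1,\dots,b_r\}$. The ground set consists of the following sets of points:

$$e_t=\{q_t,a_0\}\quad(0\le t\le r),$$

$$x_i=\{q_i,a_i,b_i\},\qquad y_i=\{q_{i-1},a_i\},\qquad z_i=\{b_i\}\qquad(1\le i\le r).$$

A family is independent if its members are pairwise disjoint. No member has two points of the same class, so this system is an intersection of three partition matroids. Let $w(e)=|e|+1$. The weight of an independent family is then its size plus the number of points it covers.

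The family $J_t=\{e_t\}\cup\{y_i,z_i\mid i\le t\}\cup\{x_i\mid i>t\}$ covers all points and has size $p_t=r+t+1$. No other independent family covers all points. Indeed, covering $a_0$ requires some $e_t$. Covering $q_0,\dots,q_{t-1}$ then forces $y_1,\dots,y_t$ in turn, and covering $q_r,\dots,q_{t+1}$ forces $x_r,\dots,x_{t+1}$ in turn. The remaining points force $z_1,\dots,z_t$.

It follows that $\mathrm{opt}_{p_t}=3r+2+p_t\le5r+3$, and that $J_t$ is the only family attaining this value. Since the weights are integers, $e_t\notin H$ implies $\mathrm{opt}_{p_t}(H)\le\mathrm{opt}_{p_t}-1$. All of $e_0,\dots,e_r$ contain $a_0$, so every $r$-union misses one of them. □

## 5 Robust Lists

For lists, we have the following pair of results.

**Theorem 5.1.** *Let $n\ge2$ and $\mu\ge1$ be integers, and let $r=n(\lceil\log_2(\mu n)\rceil+1)$. Every weighted $\mu$-extendible system has a $(1-2/n)$-robust list of length $r$. For matchings and for the intersection of two matroids, with $\mu=2$, it can be found in time polynomial in $n$ and the input size.*

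**Theorem 5.2.** *For every $n=2^\ell$ with an integer $\ell\ge1$, there is a weighted disjoint union of three-edge paths in which every $\alpha$-robust list of matchings with $\alpha>1-\frac1{256n}$ has length at least $n\log_2n$.*

Together with Lemma 2.2 and Theorem 4.6, these give the next corollary.

**Corollary 5.3.** *For each class in Corollary 4.2, $1-\beta_r=\Theta(\log r/r)$ as $r\to\infty$. For intersections of three matroids, $1-\beta_r=\Theta(\log r/r)$, and $\frac1{5r+3}\le1-\alpha_r=O(\log r/r)$.*

### 5.1 Proof of Theorem 5.1

We may assume $\mathrm{opt}_1>0$. Put $\delta=1/n$ and $Q=(1+\delta)^r$, so that $Q\ge2\mu n$. Now define the level of $p\ge1$ as $\lfloor\log_{1+\delta}(\mathrm{opt}_p/\mathrm{opt}_1)\rfloor$, and let $p_1<\dots<p_T$ be the smallest indices of the levels that occur. Apply Lemma 2.3 to $N_t=I^{(p_t)}$.

The set $Z_t$ is independent. It can be split into parts such that, for each $j\ge1$ with $jr<t$, there are $\mu$ parts of size at most $p_{t-jr}$. Since $\mathrm{opt}_{p_{t-jr}}\le(1+\delta)Q^{-j}\mathrm{opt}_{p_t}$, we get

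$$w(Z_t)\le\mu\sum_{j\ge1,\ jr<t}\mathrm{opt}_{p_{t-jr}}\le\frac{\mu(1+\delta)}{Q-1}\,\mathrm{opt}_{p_t}\le\delta\,\mathrm{opt}_{p_t}.$$

Let $p$ have the same level as $p_t$. The set $N_t\setminus Z_t$ lies in one of $C_1,\dots,C_r$, has at most $p$ elements, and has weight at least $\frac{1-\delta}{1+\delta}\mathrm{opt}_p\ge(1-2\delta)\mathrm{opt}_p$. So $(C_1,\dots,C_r)$ is the desired list. For matchings and two matroids, the sets $I^{(p)}$ and $Z_t$ are computable in polynomial time. □

### 5.2 Proof of Theorem 5.2

For $j=0,\dots,\ell-1$, take $n_j=2n\cdot8^j$ paths of *type* $j$, with edge weights $2\omega_j,3\omega_j,2\omega_j$ in this order, where $\omega_j=4^{-j}$. For a matching $M$, let $g_j(M)$ be the number of paths of type $j$ in which $M$ contains both outer edges. For $0\le j<\ell$ and $0\le h<n$, put

$$p(j,h)=2\sum_{i<j}n_i+n_j+h8^j.$$

**Lemma 5.4.** *Let $p=p(j,h)$. If a matching $M$ satisfies $\mathrm{opt}_p(M)>(1-\frac1{256n})\mathrm{opt}_p$, then $|g_j(M)-h8^j|<8^j/2$, and $g_i(M)>3n_i/4$ for all $i<j$.*

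*Proof.* Subtract $\omega_j$ from every edge weight. The *loss* of a matching on a path is the amount by which its reduced weight on that path falls short of the maximum.

- For type $i<j$, the maximum is attained by the two outer edges. Any other choice has loss at least $\omega_i-\omega_j\ge3\omega_i/4$.
- For type $j$, it is attained by the two outer edges and by the middle edge. Any other choice has loss at least $\omega_j$.
- For type $i>j$, it is attained by the empty set. Any other choice has loss at least $\omega_j/4$.

Some matching with exactly $p$ edges has no loss on any path. Hence every matching $J$ with $|J|\le p$ satisfies

$$\mathrm{opt}_p-w(J)=\omega_j(p-|J|)+(\text{total loss of }J),\tag{6}$$

and $\mathrm{opt}_p\le4\sum_{i\le j}n_i\omega_i<16n2^j$.

Let $J\subseteq M$ attain $\mathrm{opt}_p(M)$. Then (6) is less than $2^j/16$. If $B$ denotes the number of paths on which $J$ has positive loss, it follows that $(p-|J|)+B<8^j/4$.

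Assign a number to each path: $2$ for type less than $j$, and $0$ for type greater than $j$. For type $j$, assign $2$ if $M$ contains both outer edges and $1$ otherwise. These numbers sum to $p-h8^j+g_j(M)$. On a path of type at most $j$ without loss, $J$ is maximal and so coincides with $M$. Thus $J$ has exactly the assigned number of edges on every path without loss, and differs from it by at most $2$ on the others. Therefore

$$|g_j(M)-h8^j|\le(p-|J|)+2B<8^j/2.$$

For $i<j$, equation (6) also gives $(n_i-g_i(M))\cdot3\omega_i/4<2^j/16$. Since $2^j\le n2^i$, we obtain $n_i-g_i(M)<n8^i/12<n_i/4$. □

No matching satisfies the conclusion of Lemma 5.4 for two different pairs. For $(j,h)$ and $(j,h')$ with $h\ne h'$, the ranges allowed for $g_j(M)$ are disjoint. For $(i,h)$ and $(j,h')$ with $i<j$, the first pair requires $g_i(M)<n_i/2$, while the second requires $g_i(M)>3n_i/4$. An $\alpha$-robust list therefore contains a different matching for each of the $n\ell$ pairs. This proves Theorem 5.2. □

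## 6 Concluding Remarks

For matchings and for the intersection of two matroids, we have determined the order of the loss incurred by reserving $r$ solutions. It is $(\log r/r)^2$ for unions (Corollary 4.2) and $\log r/r$ for lists (Corollary 5.3). We have not optimized the constants, and our positive results improve on $1/\sqrt2$ only when $r$ is fairly large. In particular, $\alpha_2$ is not determined. Proposition 4.5 gives $\alpha_2\le\sqrt3/2$, and we do not know whether equality holds, or whether the bound $\cos\frac\pi{2r+2}$ is exact for forests.

For unions in the intersection of three matroids, a factor of $\log r$ remains between the two bounds in Corollary 5.3. Closing this gap is another open problem.
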